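# The Price of Foresight in Mean-Field Learning of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularisation of mean-field neural networks has been proposed as a remedy for overlearning, the tendency of a control trained on $n$ fixed paths to anticipate those paths. We compute the price that this regularisation puts on anticipation when the controller observes many more variables than it has paths. The controls obtained by backward induction converge to an explicit recursion in which anticipation is allowed, at a cost of $\sqrt n/\beta^2$ times a nuclear norm, where $\beta$ is the inverse temperature parameter. This identifies the learned feedback and the limits of its in-sample and out-of-sample costs. Overlearning is absent up to a critical multiple of $n^{1/4}$, determined by the multipliers of the non-anticipativity constraints, and present beyond it. For linear-quadratic problems the control remains optimal out of sample even when it overlearns completely. In other problems it can take the wrong sign, and the generalisation gap can be negative.

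## 1 Introduction

### 1.1 Motivation

A feedback control can be trained without a model of its environment, by minimising its average cost along observed paths. Reppen and Soner [7] identified the weakness of this approach. A flexible network can recognise the training path it is on, and act on that path's future.

Baros, Cohen and Reisinger [2] counter this by training one mean-field network per date, backwards in time, with the penalty $\frac{\sigma^2}{2\beta^2}\mathrm{KL}(m\|\gamma^\sigma)$ on the law $m$ of its parameters. They call the result the *Gibbs vector*. In fixed dimension they give an upper bound of order $\beta^2/n$ for its generalisation error, and they recommend $\beta\propto n^{1/4}$.

The penalty is placed on parameters, whereas the thing to be prevented is the use of future information. How much does it charge for that information, and what does the controller learn when the information is worth the charge? We answer this in the situation that motivates [2], namely a high-dimensional environment and few paths. The recommended scale $n^{1/4}$ turns out to be the critical one.

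### 1.2 Current Literature

Results on *overlearning* describe two extremes. Unrestricted networks attain the anticipative value in sample [7], while sufficiently constrained networks obey generalisation bounds [2, 7]. The bound in [2] builds on Aminian et al. [1], and the backward scheme is close to that of Huré et al. [5]. These works do not determine where overlearning begins, or which feedback is learned afterwards.

The *pricing of anticipation* is classical. Rockafellar and Wets introduced multipliers for the non-anticipativity constraint [8], and algorithms that average scenario-wise decisions [9]. Information relaxations [4] also penalise foresight. In that literature the analyst chooses the penalty, whereas here it emerges from training.

Our data model comes from work on *benign overfitting* [3, 17]. The closest results are those of Shamir [10] and Zhou et al. [16], which concern linear predictors and a single decision. In particular, the observation that an interpolating predictor performs least squares, whatever loss it was trained with, is theirs. Montanari and Urbani [6] study the onset of overfitting in two-layer networks, mainly by methods from physics.

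We treat nonlinear feedbacks, general costs and several dates. This brings a difficulty that is absent from supervised learning. Each network is trained at reference states, but the earlier controls may steer it to any other state. We must therefore identify what it has memorised uniformly in the state. Two of our tools are borrowed: Talagrand's inequality [12], which Tzen and Raginsky [13] applied to mean-field networks, and the link between weight decay and the nuclear norm [11].

### 1.3 Main Contributions

- We find the limit of the Gibbs vector, both on training paths and on new paths (Theorem 7). No Markov property is required.
- For strongly convex problems we locate the onset of overlearning, including the constant (Corollary 8). It occurs at $\beta^4=n/\max_t\|\mathbb E[P_t^*P_t^{*\top}]\|$, where $P_t^*$ is the pathwise gradient of the cost-to-go at the optimal action.
- For linear-quadratic problems we show that overlearning costs nothing out of sample, and we compute the generalisation gap (Theorem 9). Examples 10 and 11 show how other problems differ.

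Section 2 sets up the learning problem and the limiting recursion, and Section 3 shows that the recursion is well posed. Section 4 relates entropy to the nuclear norm. The main theorem is proved in Section 5 and applied in Section 6. Two approximation lemmas are deferred to the Appendix.

## 2 Problem Formulation

### 2.1 A High-Dimensional Environment

Fix a horizon $T$ and an environment $Z=(Z_0,\dots,Z_T)$. The initial state $Y_0\in\mathbb R^p$ is a function of $Z_0$. Actions $U_t\in\mathbb R^k$ generate the states and total cost
$$Y_{t+1}=h_t(Y_t,U_t,Z_{t+1}),\qquad \sum_{t=0}^{T-1}c_t(Y_t,U_t,Z_{t+1}),$$
where any terminal cost is included in $c_{T-1}$. The reference states $Y_t^{\rm ref}$ are given functions of $Z$. Typically they are generated by a reference control, whose randomisation we include in $Z$. None of these objects depends on $n$.

The controller observes $X_t=(Y_t,W_t)$, where $W_t$ is an uncontrolled unit vector in $\mathbb R^d$ and $d$ grows with $n$. In a navigation problem, $Y_t$ might contain the position and the local wind, and $W_t$ the rest of the weather map. We allow any dependence between $Z$ and $W$, and write $X_t^{\rm ref}=(Y_t^{\rm ref},W_t)$.

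The data are $n$ independent copies of $(Z,W)$. We write $\mathbb E$ for the mean over a new path with the data fixed, $\mathbb E_n$ for the empirical mean, and $\|V\|_n^2=\mathbb E_n|V|^2$. Matrix norms are operator norms.

A sequence is *negligible* if it tends to zero in probability after multiplication by any power of $\log n$. We denote such sequences by $\varepsilon_n$. They are preserved by sums, positive powers and multiplication by $\log n$. Both $\varepsilon_n$ and the constant $C$ may change from line to line. Inequalities involving the data are asserted with probability tending to one.

**Assumption 1.** There are compact convex sets $D_0,\dots,D_{T-1}\subset\mathbb R^p$, with $Y_0\in D_0$ and $Y_t^{\rm ref}\in D_t$, such that the following hold uniformly in $z$.

i. For $t\le T-2$, the map $h_t(\cdot,\cdot,z):D_t\times\mathbb R^k\to D_{t+1}$ is Lipschitz.

ii. On $D_t\times\mathbb R^k$ we have $c_t\ge0$, $c_t(y,0,z)\le C$ and
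$$|c_t(y,u,z)-c_t(y',u',z)|\le C(1+|u|+|u'|)(|y-y'|+|u-u'|).$$

iii. The reference states explore: $\mathbb P(|Y_t^{\rm ref}-y|\le r)\ge r^C$ for all $y\in D_t$ and $0<r\le\frac12$.

iv. The quantity $\|(W_t^{(i)}\cdot W_t^{(j)})_{i,j\le n}-I\|$ is negligible, and $n\|\mathbb E[W_tW_t^\top]\|\to0$.

Condition (iv) holds, for example, if $W_t$ is uniform on the sphere and $d\ge n^{1+\epsilon}$ for some $\epsilon>0$. The first norm is then of order $\sqrt{n/d}$ [14, Theorem 5.58].

### 2.2 Mean-Field Controls and Entropy Regularisation

A neuron has parameters $\theta=(a,w,b,v)$ in
$$\Theta=\{a\in\mathbb R^k:|a|\le n^{1/3}\}\times\{w\in\mathbb R^p:|w|\le1\}\times\mathbb R\times\mathbb R^d .$$
A probability measure $m$ on $\Theta$ defines the feedback
$$u_m(y,W)=\int a\,(w\cdot y+b+v\cdot W)_+\,m(\mathrm d\theta).$$
Fix $\sigma>0$, and let $\gamma^\sigma$ have density proportional to $e^{-|\theta|^2/\sigma^2}$ on $\Theta$.

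Given $m_{t+1},\dots,m_{T-1}$, let $\widehat q_t(u)$ be the pathwise cost from date $t$ when we start at $Y_t^{\rm ref}$, take action $u$, and then use $U_s=u_{m_s}(X_s)$. A *Gibbs vector* is obtained by choosing $m_t$, for $t=T-1,\dots,0$, to minimise
$$\mathbb E_n\big[\widehat q_t(u_m(X_t^{\rm ref}))\big]+\frac{\sigma^2}{2\beta^2}\mathrm{KL}(m\|\gamma^\sigma).\tag{1}$$
We write the penalty as $\tau_n\mathcal E(m)$, where
$$\tau_n=\frac{\sqrt n}{\beta^2},\qquad \mathcal E(m)=\frac{\sigma^2}{2\sqrt n}\mathrm{KL}(m\|\gamma^\sigma).$$
The *generalisation gap* is the out-of-sample total cost of the Gibbs vector minus its in-sample total cost.

**Remark 2.** This is the scheme of [2] with a quadratic potential. The bounds on $a$ and $w$ take the place of the superquadratic growth assumed there. Minimisers exist, because sublevel sets of the entropy are weakly compact with bounded second moments, and neurons grow linearly on $\Theta$. Our results hold for any measurable choice of minimisers. They do not conflict with the bound in [2], which concerns a fixed dimension.

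### 2.3 Dynamic Programming with a Price on Foresight

For a square-integrable random vector $\xi\in\mathbb R^k$, put $S=(\mathbb E[\xi\xi^\top])^{1/2}$ and define its nuclear norm by
$$N(\xi)=\operatorname{tr}S=\max\{\mathbb E[O\cdot\xi]:\ \mathbb E[OO^\top]\preceq I\}.\tag{2}$$
The second equality follows from Cauchy–Schwarz in an eigenbasis of $S$. The maximum is attained at $O=S^+\xi$, where $S^+$ is the pseudo-inverse. For $k=1$, $N$ is the $L^2$ norm.

Fix $\tau\ge0$. We define feedbacks $f_t$ and offsets $\xi_t(Z)$ backwards in time. Let $q_t(u)$ be the pathwise cost from date $t$ when we start at $Y_t^{\rm ref}$, take action $u$, and then use
$$U_s=f_s(Y_s)+\xi_s(Z).\tag{3}$$
Among square-integrable functions $A$ of the *whole* path $Z$, let $A_t$ minimise
$$\mathbb E[q_t(A)]+\tau N\big(A-\mathbb E[A\mid Y_t^{\rm ref}]\big).\tag{4}$$
Then set
$$f_t(y)=\mathbb E[A_t\mid Y_t^{\rm ref}=y],\qquad \xi_t=A_t-f_t(Y_t^{\rm ref}).$$
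We write $J(f,\xi)$ for the expected total cost of using (3) at every date.

**Definition 3.** The recursion is *regular* if, for each $t$, the action $A_t$ is bounded, $f_t$ has a $C^\infty$ version on $\mathbb R^p$, and there are a bounded multiplier $P_t(Z)$ and a constant $\kappa>0$ such that
$$\mathbb E[P_t\mid Y_t^{\rm ref}]=0,\qquad \mathbb E[P_tP_t^\top]\preceq\tau^2I,\qquad \mathbb E[P_t\cdot\xi_t]=-\tau N(\xi_t),\tag{5}$$
and, almost surely,
$$q_t(u)\ge q_t(A_t)+P_t\cdot(u-A_t)+\kappa|u-A_t|^2\quad\text{for all }u.\tag{6}$$

By (2), any $A_t$ satisfying (5) and (6) is the unique minimiser of (4). Assumption 1(iii) then determines $f_t$ on all of $D_t$. When $\tau=0$ we have $P_t=0$, and (6) asks only that the best action in hindsight be unique with quadratic growth. This does not require convexity.

## 3 Existence and Regularity of the Limit

We first show that regularity follows from smoothness and strong convexity. Call a function of $(x,z)$ *smooth* if it is $C^\infty$ in $x$, and if it and each of its $x$-derivatives are locally bounded in $x$, uniformly in $z$.

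**Proposition 4.** Suppose that $Z_0,\dots,Z_T$ are independent, that $Y_0^{\rm ref}=Y_0$ and $Y_{t+1}^{\rm ref}=h_t^{\rm ref}(Y_t^{\rm ref},Z_{t+1})$, and that $h_t,h_t^{\rm ref},c_t$ are smooth. At each step write $q_t(u)=G_t(Y_t^{\rm ref},u,Z_{t+1},\dots,Z_T)$. If $2\kappa I\preceq\nabla_u^2G_t\preceq CI$ for $y$ near $D_t$ at every step, then the recursion is regular.

*Proof.* Assume inductively that $G=G_t$ is smooth, as it is for $t=T-1$. Drop the index $t$, and write $Y=Y_t^{\rm ref}$ and $\zeta=(Z_{t+1},\dots,Z_T)$.

The functional (4) is continuous and strongly convex on $L^2$, so it has a minimiser $A$. Put $P=\nabla_uG(Y,A,\zeta)$, which satisfies (6). The first-order condition is $P=-\tau(O-\mathbb E[O\mid Y])$ for some maximiser $O$ in (2), and this gives (5).

If $\tau=0$, then $A$ minimises $G(Y,\cdot,\zeta)$ and is smooth by the implicit function theorem.

Suppose $\tau>0$. By (5), Cauchy–Schwarz holds with equality in every eigendirection of $S$. Hence $\xi=-\Lambda P$ with $\Lambda=S/\tau$, that is,
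$$A+\Lambda\nabla_uG(Y,A,\zeta)=f(Y).$$
With $H=\nabla_u^2G$, the Jacobian $I+\Lambda H=(H^{-1}+\Lambda)H$ has uniformly bounded inverse. By Hadamard's global inverse theorem, the equation $u+\Lambda\nabla_uG(y,u,\zeta)=\varphi$ has a unique solution $u(y,\varphi,\zeta)$, and this solution is smooth. The map
$$\varphi\mapsto\mathbb E\big[\nabla_uG(y,u(y,\varphi,\zeta),\zeta)\big]$$
has the uniformly positive definite Jacobian $\mathbb E[(H^{-1}+\Lambda)^{-1}]$. It therefore has a unique zero, which is smooth in $y$. Since $\mathbb E[P\mid Y]=0$, this zero is $f(y)$.

In both cases $f$, $\xi$ and $P$ are smooth near $D_t$, and we extend them with a cut-off. It follows that $G_{t-1}$ is smooth. ∎

The Hessian condition holds, for instance, if $h_t$ is bounded, $c_t=\rho_t|u|^2+\tilde c_t$, the first two $u$-derivatives of $h_t$ and $\tilde c_t$ are bounded, and $\rho_{T-1},\dots,\rho_0$ are successively large enough.

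## 4 Entropy as a Penalty on Anticipation

Fix a date $t$ and suppress it. We write $Y$ for $Y_t^{\rm ref}$, and use a subscript $i$ for values on the $i$-th training path. Let $\psi(z)=\mathbb E(z+g)_+$, where $g\sim\mathcal N(0,\sigma^2/2)$.

Let $m$ have finite entropy. Talagrand's inequality [12] states that any law $\mu$ on $\mathbb R^d$ can be coupled to $\mathcal N(0,\frac{\sigma^2}2I)$ with mean squared distance at most $\sigma^2\mathrm{KL}(\mu\|\mathcal N(0,\frac{\sigma^2}2I))$. We apply it to the conditional law of $v$ given $(a,w,b)$. This gives $v=v^0+\delta$, where $v^0\sim\mathcal N(0,\frac{\sigma^2}2I)$ is independent of $(a,w,b)$.

Write $\mathbb E_m$ for the mean under this coupling, with the data fixed. Then
$$u_m(y,W)=F(y)+\eta(y,W),$$
where
$$F(y)=\mathbb E_m[a\,\psi(w\cdot y+b)],\qquad \eta(y,W)=\mathbb E_m[a\,\chi(y,W)\,\delta\cdot W],$$
$$\chi(y,W)=\int_0^1\mathbf 1\{w\cdot y+b+(v^0+\lambda\delta)\cdot W>0\}\,\mathrm d\lambda .$$
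We abbreviate $\eta_i=\eta(Y_i,W_i)$, $\chi_i=\chi(Y_i,W_i)$ and $\delta_i=\delta\cdot W_i$.

**Lemma 5.** Uniformly over $m$ with $\mathcal E(m)\le C$, the following hold.

i. We have $\mathbb E_m|a|^2\le C\sqrt n$, $\|\eta\|_n\le C$ and $\mathbb E\sup_y|\eta(y,W)|^2\to0$.

ii. Let $O_1,\dots,O_n\in\mathbb R^k$ satisfy $\mathbb E_n[OO^\top]\preceq(1+\varepsilon_n)I$, and put $o_i=O_i\cdot a/\sqrt n$. Then
$$\mathbb E_n[O\cdot\eta]+\frac1{2\sqrt n}\mathbb E_m\sum_{i=1}^n\Big[(\delta_i-\chi_io_i)^2+(1-\chi_i^2)o_i^2\Big]\le\mathcal E(m)+\varepsilon_n.\tag{7}$$

*Proof.* We have $\int e^{|a|^2/\sigma^2}\mathrm d\gamma^\sigma\le Cn^{k/3}$. By the Donsker–Varadhan inequality, $\mathbb E_m|a|^2$ is therefore at most $C\log n$ plus $\sigma^2$ times the relative entropy of $(a,w,b)$. Adding the transport bound and using the chain rule for entropy,
$$\mathbb E_m[|a|^2+|\delta|^2]\le2\sqrt n\,\mathcal E(m)+C\log n.\tag{8}$$
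By Cauchy–Schwarz, $\sup_y|\eta(y,W)|^2\le\mathbb E_m|a|^2\,\mathbb E_m(\delta\cdot W)^2$. Assumption 1(iv) gives $\sum_i\delta_i^2\le(1+\varepsilon_n)|\delta|^2$ and $\mathbb E(\delta\cdot W)^2\le o(1/n)|\delta|^2$. This proves (i).

For (ii), note that $\sum_io_i^2\le(1+\varepsilon_n)|a|^2$ and $\mathbb E_n[O\cdot\eta]=n^{-1/2}\mathbb E_m\sum_io_i\chi_i\delta_i$. Sum the identity
$$2o\chi\delta+(\delta-\chi o)^2+(1-\chi^2)o^2=o^2+\delta^2$$
over the data and apply (8). ∎

The next lemma shows that this lower bound on the entropy is attained.

**Lemma 6.** Let $A=f(Y)+\xi$, with $f\in C^\infty$ and $\xi(Z)$ bounded. Uniformly over $V\in(\mathbb R^k)^n$ with $\|V-A\|_n\le1$, there is a measure $m$ such that $u_m(Y_i,W_i)=V_i$ for all $i$ and
$$\mathcal E(m)\le N(\xi)+C\|V-A\|_n+\varepsilon_n.$$

*Proof.* Take $\alpha\in\mathbb R^k$ with $|\alpha|\le Cn^{1/4}$, together with $z\in\mathbb R^n$ and $b_0\in\mathbb R$. By Assumption 1(iv), there is $\delta\in\mathbb R^d$ with $\delta\cdot W_i=z_i$ for all $i$ and $|\delta|^2\le(1+\varepsilon_n)|z|^2$. Let $m[\alpha,z,b_0]$ be the law of
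$$(\pm\alpha+a',\ w',\ b_0+b',\ \pm\delta+v').$$
Here the two signs are given by the same fair coin, $a'$ is uniform on the unit ball, and $(w',b',v')$ has its law under $\gamma^\sigma$, all independently. By convexity of entropy,
$$\sigma^2\mathrm{KL}(m[\alpha,z,b_0]\|\gamma^\sigma)\le|\alpha|^2+(1+\varepsilon_n)|z|^2+b_0^2+C.$$
The output of this network at $(Y_i,W_i)$ is
$$\tfrac12\alpha\,\mathbb E\big[(b_0+z_i+\omega_i)_+-(b_0-z_i+\omega_i)_+\big],$$
where $\omega_i=w'\cdot Y_i+b'+v'\cdot W_i$ is symmetric and uniformly sub-Gaussian. If $b_0=0$, the output is exactly $\alpha z_i/2$. If $b_0=\log n$ and $|z_i|\le C$, it is $\alpha z_i+O(1/n)$.

We mix $M=2k+1$ measures with equal weights. Take a singular value decomposition $\xi_i=\sum_{j\le k}s_jz_{ji}e_j$, with orthonormal $z_j\in\mathbb R^n$ and $e_j\in\mathbb R^k$. Then
$$n^{-1/2}\sum_js_j=\operatorname{tr}(\mathbb E_n[\xi\xi^\top])^{1/2}=N(\xi)+\varepsilon_n,\qquad s_jz_{ji}^2\le s_j|z_{ji}|\le|\xi_i|\le C.$$
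The first $k$ measures are $m[\sqrt{Ms_j}\,e_j,\sqrt{Ms_j}\,z_j,\log n]$. The next is supplied by Lemma A.1, applied to $Mf$. With their weights, these contribute $A_i+\varepsilon_n$ to the output.

The remaining error $r$ satisfies $\|r\|_n\le\|V-A\|_n+\varepsilon_n$. Decompose it as $r_i=\sum_js_j'z_{ji}'e_j'$, so that $\sum_js_j'\le\sqrt{kn}\,\|r\|_n$. The last $k$ measures, $m[\sqrt{2Ms_j'}\,e_j',\sqrt{2Ms_j'}\,z_j',0]$, correct it exactly. By convexity once more,
$$\sigma^2\mathrm{KL}(m\|\gamma^\sigma)\le(2+\varepsilon_n)\sum_js_j+(4+\varepsilon_n)\sum_js_j'+n^{o(1)}.$$
Dividing by $2\sqrt n$ gives the claim. ∎

## 5 The Limit of the Gibbs Vector

**Theorem 7.** Suppose that Assumption 1 holds, that $\sqrt n/\beta^2-\tau$ is negligible for some $\tau\ge0$, and that the recursion (4) is regular. Then every Gibbs vector satisfies, in probability and for each $t$,
$$\mathbb E_n\sup_{y\in D_t}\big|u_{m_t}(y,W_t)-f_t(y)-\xi_t(Z)\big|^2\to0,\tag{9}$$
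$$\mathbb E\sup_{y\in D_t}\big|u_{m_t}(y,W_t)-f_t(y)\big|^2\to0,\tag{10}$$
and $\mathcal E(m_t)\to N(\xi_t)$. Its in-sample cost converges in probability to $J(f,\xi)$, and its out-of-sample cost to $J(f,0)$.

Thus on a training path the network adds a memorised offset to the feedback $f_t$, whichever state it is in. On a new path it uses $f_t$ alone. The case $\tau=0$ covers all $\beta\ge n^{1/4+\epsilon}$, however large. The limit does not depend on $\sigma$.

*Proof.* We begin with a stability estimate. Start two systems from the same state. Let one use (3), and let the other use feedbacks that differ from (3) by at most $e$, uniformly on the sets $D_s$. By the Lipschitz conditions, their states and actions differ by at most $Ce$. The actions in (3) are bounded, so
$$\text{the two costs differ by at most }C(e+e^2).\tag{11}$$
The same holds with $\xi$ replaced by $0$. The convergence of costs therefore follows from (9) and (10).

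We show by backward induction that the left side of (9) is negligible. Assume this for all dates after $t$. Then (11) gives
$$\mathbb E_n\sup_u|\widehat q_t(u)-q_t(u)|\le\varepsilon_n.$$
Suppress $t$, write $m=m_t$ and $V_i=u_m(Y_i,W_i)$, and decompose $u_m=F+\eta$ as in Section 4.

*Step 1: the actions at the reference states.* Compare $m$ in (1) with the measure that Lemma 6 provides for the values $A_i$. This gives
$$\mathbb E_nq(V)+\tau\mathcal E(m)\le\mathbb E_nq(A)+\tau N(\xi)+\varepsilon_n.\tag{12}$$
Here we have replaced $\tau_n$ by $\tau$. If $\tau>0$, this is allowed because $q\ge0$ forces $\mathcal E(m)\le C$. If $\tau=0$, we have dropped a nonnegative term on the left. By (6),
$$\kappa\|V-A\|_n^2+\mathbb E_n[P\cdot(V-A)]+\tau\mathcal E(m)\le\tau N(\xi)+\varepsilon_n.\tag{13}$$

If $\tau=0$, then $P=0$ and $\|V-A\|_n$ is negligible. Suppose $\tau>0$. Then (13) and Lemma 5(i) show that $\|V\|_n$ and $\|F\|_n$ are bounded. Write
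$$V-A=(F-f)(Y)+\eta-\xi.$$
By Lemma A.2(i), $\mathbb E_n[P\cdot(F-f)(Y)]$ is negligible. By (7) with $O=-P/\tau$, we have $\mathbb E_n[P\cdot\eta]\ge-\tau\mathcal E(m)-\varepsilon_n$. By (5), $-\mathbb E_n[P\cdot\xi]=\tau N(\xi)+\varepsilon_n$. Substituting into (13) shows that $\|V-A\|_n$ is negligible in this case too.

*Step 2: the entropy.* Lemma 6 gives a measure with exactly the outputs $V_i$. It has the same first term in (1) as $m$, so its entropy cannot be smaller. Hence, for every $\tau\ge0$,
$$\mathcal E(m)\le N(\xi)+\varepsilon_n.\tag{14}$$
In particular Lemma 5 applies, and $\|F\|_n\le C$.

*Step 3: the feedback.* Put $\Delta=\mathbb E_n[(f-F)(Y)(f-F)(Y)^\top]$. Since $\eta=\xi+(f-F)(Y)+(V-A)$ and $\mathbb E[\xi\mid Y]=0$, Step 1 and Lemma A.2(i) give
$$\big\|\mathbb E_n[\eta\eta^\top]-S^2-\Delta\big\|\le\varepsilon_n.$$
In (7), choose the $O$ that attains the empirical version of (2) for $\eta$. With (14), this gives $\operatorname{tr}(\mathbb E_n[\eta\eta^\top])^{1/2}\le\operatorname{tr}S+\varepsilon_n$.

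By Weyl's inequality for eigenvalues, $S'=(S^2+\Delta)^{1/2}$ then satisfies $\operatorname{tr}(S'-S)\le\varepsilon_n$. The square root is operator monotone, so $S'\succeq S$ and
$$\|F-f\|_n^2=\operatorname{tr}\Delta=\operatorname{tr}[(S'-S)(S'+S)]\le C\operatorname{tr}(S'-S)\le\varepsilon_n.$$
Lemma A.2(ii) improves this to $\sup_D|F-f|\le\varepsilon_n$. Together with Lemma 5(i), this proves (10). It also gives $\|\eta-\xi\|_n\le\varepsilon_n$.

*Step 4: the offsets at other states.* We show that the neurons carrying the offsets are active on all of $D$. Take the bounded vector $O=S^+\xi$ in (7). By Step 3, $\mathbb E_n[O\cdot\eta]=N(\xi)+\varepsilon_n$. With (14), we obtain $\mathcal E(m)\to N(\xi)$, and the sum of squares in (7) contributes a negligible amount. Since $(1-\chi_i)^2\le1-\chi_i^2$,
$$n^{-1/2}\,\mathbb E_m\sum_i\Big[(\delta_i-o_i)^2+(1-\chi_i^2)o_i^2\Big]\le\varepsilon_n.\tag{15}$$

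For a family of events $E_i$, write $\langle E_i\rangle=n^{-1/2}\mathbb E_m\sum_io_i^2\mathbf 1_{E_i}$. This measure has total mass at most $C$, by Lemma 5(i). Put $g_i=v^0\cdot W_i$ and $\rho=1+\max_D|y|$.

The bound on $a$ gives $|o_i|\le Cn^{-1/6}\le\frac12$. Thus $o_i^2\le(\delta_i-o_i)^2$ whenever $|\delta_i|>1$. Also, $\chi_i=0$ whenever $|\delta_i|\le1$ and $b+g_i\le-\rho$. So (15) implies
$$\langle|\delta_i|>1\rangle+\langle b+g_i\le-\rho\rangle\le\varepsilon_n.$$

Now $g_i\sim\mathcal N(0,\sigma^2/2)$ is independent of $(a,b)$, and $o_i$ is a function of $a$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
$$\mathbb P(g_i\le x+2\rho)\le e^{4\rho^2/\sigma^2}\,\mathbb P(g_i\le x)^{1/2}\quad\text{for all }x.$$
Conditioning on $(a,b)$ and using Cauchy–Schwarz again,
$$\langle b+g_i\le\rho\rangle\le C\langle b+g_i\le-\rho\rangle^{1/2}\le\varepsilon_n.$$

Let $E_i=\{|\delta_i|>1\}\cup\{b+g_i\le\rho\}$. Outside $E_i$ we have $\chi(y,W_i)=1$ for every $y\in D$. Therefore
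$$\frac1n\sum_i\sup_{y\in D}|\eta(y,W_i)-\eta_i|^2\le\frac{\mathbb E_m|a|^2}{\sqrt n}\cdot\frac1{\sqrt n}\mathbb E_m\sum_i\delta_i^2\mathbf 1_{E_i}.$$
The right side is negligible, by (15), the bound $\langle E_i\rangle\le\varepsilon_n$ and the inequality $\delta_i^2\le2o_i^2+2(\delta_i-o_i)^2$. With Step 3, this shows that the left side of (9) is negligible and completes the induction. ∎

### 5.1 The Critical Temperature

The *classical recursion* is obtained by forcing every offset to vanish. Thus $f_t^*$ minimises $\mathbb E[q_t^*(f(Y_t^{\rm ref}))]$, where $q_t^*$ uses the later feedbacks $f_s^*$. In the setting of Proposition 4 this is ordinary dynamic programming, and $f^*$ is the optimal feedback.

**Corollary 8.** Suppose that Assumption 1 holds, that each $f_t^*$ is $C^\infty$, and that each $q_t^*$ is differentiable and uniformly strongly convex. Put
$$P_t^*=\nabla q_t^*(f_t^*(Y_t^{\rm ref})),\qquad \tau_c^2=\max_t\|\mathbb E[P_t^*P_t^{*\top}]\|.$$

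i. If $\beta\ge n^\epsilon$ for some $\epsilon>0$ and $\tau_c^2\beta^4\le n$, the conclusions of Theorem 7 hold with $f=f^*$ and $\xi=0$. In particular, the generalisation gap tends to zero.

ii. If the hypotheses of Theorem 7 hold with $\tau<\tau_c$, then $\xi_t\ne0$ for some $t$.

*Proof.* Optimality gives $\mathbb E[P_t^*\mid Y_t^{\rm ref}]=0$. Hence $(f^*,0)$ is a regular solution at $\tau=\tau_c$, with multipliers $P_t^*$.

For (i), compare $m_t$ with the measure that Lemma A.1 provides for $f_t^*$. Its penalty $n^{o(1)}/\beta^2$ is negligible. Since $\tau_n\ge\tau_c$, we obtain (12) with $\tau=\tau_c$. The rest of the proof of Theorem 7 uses nothing about $\tau_n$ except its positivity.

For (ii), suppose that all offsets vanish. Backward induction and strong convexity give $f=f^*$. Then (6) forces $P_t=P_t^*$, and (5) gives $\tau\ge\tau_c$. ∎

In the setting of Proposition 4, $\xi_t$ has mean zero given $Z_0,\dots,Z_t$. A nonzero offset therefore depends on the future.

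## 6 Examples

### 6.1 Linear-Quadratic Control

Consider the dynamics and cost
$$Y_{t+1}=BY_t+G\operatorname{sat}_t(U_t)+\zeta_{t+1},\qquad \sum_{t\le T}Y_t^\top MY_t+\sum_{t<T}|U_t|^2,$$
with $M\succeq0$. The variables $Y_0,\zeta_1,\dots,\zeta_T$ are independent affine images of uniform vectors on cubes, and the $\zeta_t$ are centred. The map $\operatorname{sat}_t$ clips to $[-L_t,L_t]^k$, and serves to keep the state bounded. The reference actions are independent and uniform on these cubes.

Let $D_t$ be the support of $Y_t^{\rm ref}$, which is again an affine image of a uniform vector on a cube. Then Assumption 1(i)–(iii) holds.

Define the Riccati recursion by $\Pi_T=M$ and
$$R_t=I+G^\top\Pi_{t+1}G,\quad K_t=-R_t^{-1}G^\top\Pi_{t+1}B,\quad \Pi_t=M+B^\top\Pi_{t+1}B-K_t^\top R_tK_t.$$
Define also $\pi_T=0$ and
$$\pi_t=(B+GK_t)^\top(\Pi_{t+1}\zeta_{t+1}+\pi_{t+1}),\qquad P_t^*=2G^\top(\Pi_{t+1}\zeta_{t+1}+\pi_{t+1}).$$

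**Theorem 9.** Suppose that Assumption 1(iv) holds, that $\sqrt n/\beta^2-\tau$ is negligible, and that $L_0,L_1,\dots$ are successively large enough. Then the following hold in probability.

i. Whatever the value of $\tau\ge0$, the learned feedback is $f_t(y)=K_ty$, and the out-of-sample cost converges to the optimal linear-quadratic cost.

ii. If $\tau=0$, the in-sample cost converges to the optimal anticipative cost.

iii. If $R_t=r_tI$ for each $t$, as is automatic when $k=1$, the generalisation gap converges to
$$\sum_{t=0}^{T-1}\frac1{4r_t}\sum_{j=1}^k(\lambda_{t,j}-\tau^2)_+,$$
where the $\lambda_{t,j}$ are the eigenvalues of $\mathbb E[P_t^*P_t^{*\top}]$.

*Proof.* First ignore saturation, and write $U_s=K_sY_s+e_s$. Completing squares backwards in time shows that the pathwise cost from $Y_t=y$ is
$$y^\top\Pi_ty+2\pi_t\cdot y+\sum_{s\ge t}\big(e_s^\top R_se_s+P_s^*\cdot e_s\big),\tag{16}$$
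plus a function of the noise alone.

Apply Proposition 4 to the one-step cost $e^\top R_te+P_t^*\cdot e$, with a constant state. We obtain a bounded minimiser $\xi_t$, which is a function of $P_t^*$, with multiplier $P_t=P_t^*+2R_t\xi_t$. Both $P_t$ and $P_t^*$ are centred, so $\xi_t$ is centred. All three are independent of $Y_t^{\rm ref}$. Hence $A_t=K_tY_t^{\rm ref}+\xi_t$ satisfies (5) and (6).

Now restore saturation. The set $D_t$ depends only on $L_0,\dots,L_{t-1}$. We may therefore choose $L_t$ so that $K_ty$ and $K_ty+\xi_t$ are never clipped for $y\in D_t$. Then $q_t$ is unchanged on $[-L_t,L_t]^k$. Outside this cube $q_t(u)\ge|u|^2$, while $A_t$, $P_t$ and $q_t(A_t)$ are bounded in terms of $D_t$. So (6) holds with $\kappa=\frac12$ once $L_t$ is large, and Theorem 7 applies. This proves (i).

When $\tau=0$, the offsets minimise (16) on every path. This proves (ii).

For (iii), work in an eigenbasis of $\mathbb E[P_t^*P_t^{*\top}]$. Conditions (5) are met by
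$$\xi_{t,j}=-\frac1{2r_t}\Big(1-\frac{\tau}{\sqrt{\lambda_{t,j}}}\Big)_+P_{t,j}^*,$$
with $\xi_{t,j}=0$ if $\lambda_{t,j}=0$. By (16), the limiting gap is $-\sum_t\mathbb E[r_t|\xi_t|^2+P_t^*\cdot\xi_t]$, which is the stated sum. ∎

As $\beta$ increases, foresight therefore appears one date and one direction at a time. The gap rises to the full value of perfect information, yet the control remains optimal on new paths.

### 6.2 Two Contrasting Problems

In both examples we suppose that Assumption 1(iv) holds.

**Example 10 (a position of the wrong sign).** Let $T=1$, let the state be constant, and let the cost of a position $u$ be $(1-uZ_1)^2$. The return $Z_1$ equals $\frac1{10}$ or $-\frac15$ with equal probability. The optimal position is $-2$, and $\tau_c=\frac6{25}$.

For $\tau\le\tau_c$, conditions (5) and (6) hold with $(A,P)=(10-50\tau,-\tau)$ on the first outcome and $(A,P)=(-5+\frac{25}2\tau,\tau)$ on the second. The learned position is thus
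$$f_0=\tfrac52-\tfrac{75}4\tau.$$
For $\tau<\frac2{15}$, the Gibbs vector buys an asset whose expected return is negative.

**Example 11 (a negative generalisation gap).** Let $T=2$ and $Y_0=0$, and let $Y_1=\operatorname{sat}(U_0)$ be $U_0$ clipped to $[-1,1]$. The costs are $c_0=U_0^2$ and $c_1=(U_1-Y_1Z_2)^2$, where $Z_2$ is a fair sign. The reference action at date $0$ is an independent uniform variable $Z_1$ on $[-1,1]$. Take $\tau=0$.

At date $1$ we find $f_1=0$ and $\xi_1=Z_1Z_2$. Hence $q_0(u)=u^2+(Z_1-\operatorname{sat}u)^2$. This satisfies (6) with $A_0=Z_1/2$ and $\kappa=\frac12$, so $f_0=0$. By Theorem 7, the out-of-sample cost tends to $0$, while the in-sample cost tends to $\mathbb E[Z_1^2]/2=\frac16$.

The control is optimal on new paths and strictly worse on its own training set. The cause is the reference control: an offset memorised at the state $Z_1$ is applied at the state $Z_1/2$.

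## Appendix A: Supplementary Estimates

We keep the notation of Section 4.

**Lemma A.1.** For every $f\in C^\infty(\mathbb R^p;\mathbb R^k)$ there is a measure $m$ with $\mathrm{KL}(m\|\gamma^\sigma)\le n^{o(1)}$ and
$$\sup_{y\in D,\,|W|=1}|u_m(y,W)-f(y)|\le\varepsilon_n.$$

*Proof.* We may assume that $f$ has compact support. Then $f(y)=\int e^{\mathrm i\omega\cdot y}\widehat f(\omega)\,\mathrm d\omega$, with $\widehat f$ rapidly decreasing. Put $\Omega=(\log n)^{1/3}$. The frequencies $|\omega|>\Omega/2$ make a negligible contribution.

Let $\vartheta$ be a smooth function equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$H(z)=\vartheta(z/\log n)\exp(\mathrm i\Omega z+\sigma^2\Omega^2/4).$$
Then $\int|H''|\le n^{o(1)}$ and, uniformly for bounded $z$,
$$\int H''(-b)\,\psi(z+b)\,\mathrm db=\mathbb EH(z+g)=e^{\mathrm i\Omega z}+O(1/n).$$
Substitute $z=w\cdot y$ with $w=\omega/\Omega$, integrate against $\widehat f$ and take real parts. On $D$ this gives
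$$f(y)=\int\psi(w\cdot y+b)\,\mu(\mathrm dw,\mathrm db)+\varepsilon_n.$$
Here $\mu$ is an $\mathbb R^k$-valued measure of total variation $L\le n^{o(1)}$, carried by $|w|\le\frac12$ and $|b|\le2\log n$.

If $L=0$, take $m=\gamma^\sigma$. Otherwise draw $(w,b)$ from $|\mu|/L$ and set $a=L\,\mathrm d\mu/\mathrm d|\mu|$. Add to $(a,w,b)$ an independent uniform vector from the ball of radius $1/n$, and draw $v\sim\mathcal N(0,\frac{\sigma^2}2I)$ independently. The perturbation changes the output by at most $C(L+\log n)/n$. The law of $(a,w,b)$ now has density at most $Cn^{k+p+1}$, so the relative entropy is at most $C(L^2+\log^2n)$. ∎

**Lemma A.2.** Fix $f\in C^\infty$ and a bounded vector $R(Z)$ with $\mathbb E[R\mid Y]=0$. Uniformly over functions $F(y)=\mathbb E_m[a\,\psi(w\cdot y+b)]$ with $\mathbb E_m|a|^2\le C\sqrt n$ and $\|F\|_n\le C$, we have

i. $\|\mathbb E_n[R\,(F-f)(Y)^\top]\|\le\varepsilon_n$;

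ii. $\sup_D|F-f|\le(\log n)^C\|F-f\|_n+\varepsilon_n$.

*Proof.* We have $|\psi'|\le1$, and $\psi''$ is a Gaussian density. Fourier inversion then gives $\|\psi^{(j)}\|_\infty\le C^j\sqrt{j!}$ for $j\ge1$. Since $|w|\le1$, the Taylor series $F(y)=\sum_jF_j[y^{\otimes j}]$ has coefficients with Euclidean norms
$$|F_j|\le n^{1/4}C^{j+1}/\sqrt{j!}.\tag{17}$$
This includes $j=0$, because $F$ is $Cn^{1/4}$-Lipschitz and $\|F\|_n\le C$.

For (i), the bound (17) gives
$$\|\mathbb E_n[RF(Y)^\top]\|\le n^{1/4}\sum_{j\ge0}\frac{C^{j+1}}{\sqrt{j!}}\big|\mathbb E_n[R\otimes Y^{\otimes j}]\big|.$$
The sum does not depend on $F$. Its mean is $O(n^{-1/2})$, because $R\otimes Y^{\otimes j}$ is centred and bounded by $C^{j+1}$. The term $\mathbb E_n[Rf(Y)^\top]$ is also of order $n^{-1/2}$.

For (ii), put $\ell=\lceil\log n\rceil$. By (17) for $F$ and Jackson's theorem for $f$, each coordinate of $F-f$ is within $\varepsilon_n$ of a polynomial $\mathsf p$ of degree at most $\ell$, uniformly on $D$. Markov's inequality for convex bodies [15], applied in the affine hull of $D$, states that $\mathsf p$ has Lipschitz constant at most $C\ell^2\sup_D|\mathsf p|$ on $D$. Hence $|\mathsf p|\ge\frac12\sup_D|\mathsf p|$ on the intersection of $D$ with some ball of radius $r=1/(2C\ell^2)$ centred in $D$.

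Take an $r/2$-net of $D$ with at most $(\log n)^C$ points. By Assumption 1(iii), the ball of radius $r/2$ about each net point has probability at least $(\log n)^{-C}$. By Hoeffding's inequality and a union bound, the same holds for the empirical masses, with a larger $C$. Every ball of radius $r$ centred in $D$ contains one of these balls. Thus $\sup_D|\mathsf p|\le(\log n)^C\|\mathsf p\|_n$, which proves (ii). ∎
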